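# An Exponential Statistical-Query Lower Bound for Sparse Linear Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear threshold function that uses $s$ of $n$ features can be learned from $O(s\log n)$ examples by searching through about $n^s$ feature sets. For Boolean features Winnow avoids the search, but its guarantee is $2^{O(s\log s)}\log n$ examples. We show that statistical-query algorithms must pay one of these two prices, up to the power of $s$. For every $C$ there is a $\delta>0$ such that, for all large $s$ and an $n$ doubly exponential in $s^\delta$, any such algorithm needs either more than $n^{s^\delta}$ queries or a tolerance below $2^{-s^\delta}(\log_2 n)^{-C}$. The bound uses no complexity assumption and allows arbitrary hypotheses. It holds for one fixed and known distribution, which can be chosen Boolean or Gaussian.

**Keywords:** linear threshold, irrelevant features, attribute-efficient learning, statistical queries, lower bounds.

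## 1 Introduction

Let $H[s]$ denote the linear threshold functions of $n$ features that have at most $s$ non-zero input weights. Van Horn and Martinez (1994) bounded the VC dimension of $H[s]$ by $O(s\log(en/s))$, and showed that a smallest consistent feature set is hard to find or approximate. Amaldi and Kann (1998) strengthened the hardness result. These results leave open whether some other fast method, using hypotheses of any form, can generalize from as few examples. This is the problem of attribute-efficient learning (Blum, 1992).

The standard alternative to minimization is Winnow (Littlestone, 1988). With Boolean features it runs in polynomial time and needs a number of examples logarithmic in $n$, but exponential in $s$. For decision lists of length $s$, a subclass of $H[s]$, Klivans and Servedio (2006) obtain a compromise: $2^{\tilde O(s^{1/3})}\log n$ examples and time $n^{\tilde O(s^{1/3})}$.

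Feldman (2014) asked how hard it is to learn $H[s]$ in the statistical-query (SQ) model of Kearns (1998). In this model the learner sees its data only through averages. The number of queries plays the role of time, and an average with tolerance $\tau$ corresponds to about $1/\tau^2$ examples. We show that a power of $s$ in one of the two exponents is unavoidable. Writing lg for $\log_2$, our results are as follows.

- For every $C$ there is a $\delta>0$ such that, for all large $s$ and $n=2^{2^{\lceil s^\delta\rceil}}$, an SQ learner for $H[s]$ needs more than $n^{s^\delta}$ queries or tolerance below $2^{-s^\delta}(\lg n)^{-C}$.
- More generally, there is a constant $c>0$ such that, for large $n$, $r\ge\lg\lg n$ and $r^{1/c}\le s\le\lg n$, an SQ learner needs more than $n^r$ queries or tolerance below $(\lg n)^{-c\lg s/\lg r}$.

Section 2 contains the main tool. It writes the parity of many bits, with exponentially small error probability, as an integer sum of a few functions that each see only some of the bits. Section 3 uses this tool to place a very large family of nearly uncorrelated functions inside $H[s]$. Section 4 derives the lower bounds.

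## 2 Computing parity from partial views

### 2.1 Preliminaries

Bits take the values $\pm1$. For a set $T$ of indices we write $y_T=\prod_{i\in T}y_i$.

**Definition 1** *A* system with $k$ observers *consists of variables $y_i$, indexed by a finite set $I$, and sets $S_i\subseteq\{1,\dots,k\}$. We say that $y_i$ is* hidden *from the observers in $S_i$. A term $\pm y_T$ is* visible *to an observer if none of its variables is hidden from that observer.*

**Definition 2** *The statement $\mathcal R(k,d,L,W)$ means the following. For every system with $k$ observers in which all $|S_i|\le d$, there is a random list of at most $2^W$ terms $\pm y_T$, each visible to some observer, whose sum $p$ satisfies*
$$\Pr[\,p(y)\ne y_I\,]\le 2^{-L}\quad\text{for every }y\in\{\pm1\}^I .$$

The number of variables is unrestricted. In particular, every set of $d$ observers may have a variable hidden from all of them. Such a set then learns nothing about $y_I$, even by pooling its views.

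The statement $\mathcal R(k,d,L,W)$ remains true if we increase $k$ (ignore the new observers), increase $W$, or decrease $d$ or $L$. Trivially $\mathcal R(1,0,L,0)$ holds.

**Lemma 1** *$\mathcal R(L,1,L,L)$ holds for every integer $L\ge1$.*

**Proof.** Partition $I$ into $I_1,\dots,I_L$ so that $I_j$ contains every variable hidden from observer $j$. Let $Y_j=y_{I_j}$. Choose independent uniform signs $\sigma_j$ and put
$$p=\prod_{j=1}^L Y_j-\prod_{j=1}^L (Y_j+\sigma_j).$$
The second product vanishes unless $\sigma_j=Y_j$ for all $j$, which has probability $2^{-L}$. On expanding it, the term $\prod_jY_j$ cancels. Each of the other $2^L-1$ terms omits some $Y_j$, and is therefore visible to observer $j$. □

The next lemma lets a committee of observers act as a single observer.

**Lemma 2** *Let $K_1,\dots,K_Z$ be subsets of $\{1,\dots,k\}$, each of size $k'$. Suppose that every set $S$ with $|S|\le d$ has $|S\cap K_e|>\theta$ for at most $d'$ indices $e$. If*
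$$\mathcal R(Z,d',L+1,W_1)\quad\text{and}\quad\mathcal R(k',\theta,L+1+W_1,W_2)$$
*both hold, then so does $\mathcal R(k,d,L,W_1+W_2)$.*

**Proof.** Regard the $K_e$ as observers, with $y_i$ hidden from $K_e$ when $|S_i\cap K_e|>\theta$. The first hypothesis gives a random list of at most $2^{W_1}$ terms.

For each term $\pm y_T$ in this list, choose a $K_e$ to which it is visible. Every variable in $T$ is hidden from at most $\theta$ members of $K_e$. Apply the second hypothesis to these variables and these members, and substitute the resulting list for $y_T$.

This produces at most $2^{W_1+W_2}$ terms, each visible to an original observer. For fixed $y$ the error probability is at most $2^{-L-1}+2^{W_1}2^{-L-1-W_1}=2^{-L}$. □

### 2.2 The number of observers needed

Disjoint committees give a quasi-polynomial bound.

**Lemma 3** *For integers $h\ge0$ and $L\ge2$ we have $\mathcal R\big((3^hL)^h,\;2^h-1,\;L,\;(3^h-1)L\big)$.*

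**Proof.** The case $h=0$ is trivial. For $h\ge1$ take $L+1$ disjoint committees of size $(3^hL)^{h-1}$. A set with at most $2^h-1$ elements has more than $2^{h-1}-1$ elements in at most one committee.

Apply Lemma 2 with $d'=1$ and $\theta=2^{h-1}-1$. Its first hypothesis holds with $W_1=L+1$, by Lemma 1. Its second follows from the case $(h-1,3L)$, because $2L+2\le3L$. We have used at most $(3^hL)^h$ observers, and $L+1+(3^{h-1}-1)3L\le(3^h-1)L$. □

The factor $h\approx\lg d$ in the exponent is too large for an exponential lower bound. We remove it with overlapping committees, which can be far more numerous than the observers who sit on them.

**Theorem 4** *For every integer $L\ge256$ we have $\mathcal R(L^{324},L,L,L^{18})$.*

**Proof.** Let $d_t=2^{2^t}$, and let $\rho\ge4$ be least such that $d_\rho\ge L$. Put $N=d_\rho$ and $\Lambda=N^9$. Since $N\le L^2$, it is enough to prove $\mathcal R(\Lambda^{18},N,N,\Lambda)$.

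For $4\le t\le\rho$ let $L_t=\Lambda/d_t^8$, so that $L_\rho=N$ and $L_{t-1}=d_t^4L_t$. Put $k_4=\Lambda^{17}$ and $W_4=\Lambda/2$. For $5\le t\le\rho$ put
$$h_t=2^t+1,\qquad Z_t=\Lambda^{h_t},\qquad F_t=d_t\big\lceil Z_t^{2/d_{t-1}}\big\rceil,$$
$$k_t=k_{t-1}F_t,\qquad W_t=W_{t-1}+L_{t-1}.$$

We first bound these quantities. We have
$$F_t\le d_t^2\Lambda^{2h_t/d_{t-1}},\qquad \prod_{t\le\rho}d_t^2\le N^4,\qquad \sum_{t\ge5}\frac{2h_t}{d_{t-1}}<\frac19 .$$
Hence $\prod_tF_t\le N^5\le\Lambda$, and every $k_t$ is at most $\Lambda^{18}$. Every $W_t$ is at most $\Lambda$, because $\sum_{t\ge4}d_t^{-8}<1/2$. It therefore suffices to prove $\mathcal R(k_t,d_t,L_t,W_t)$ by induction on $t$.

For $t=4$ this follows from Lemma 3 with $h=17$, since $3^{17}L_4\le\Lambda/2$.

Let $t\ge5$. Write $d,h,Z,F$ for $d_t,h_t,Z_t,F_t$, and let $\theta=d_{t-1}$. We have $2^h-1\ge d$ and
$$3^h(L_t+1)\le 8d^2L_t\le L_{t-1}\le\Lambda .$$
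So Lemma 3 gives $\mathcal R(Z,d,L_t+1,W')$ for some $W'$ with $L_t+1+W'\le L_{t-1}$.

To form the committees, divide the $k_t$ observers into $k_{t-1}$ blocks of size $F$. Each of the $Z$ committees independently takes one uniformly random member from every block. Fix a set $S$ of $d$ observers. A given committee contains at least $\theta$ members of $S$ with probability at most $(d/F)^\theta\le Z^{-2}$. The probability that $d$ or more committees do so is thus at most $Z^d\cdot Z^{-2d}=Z^{-d}$.

There are at most $k_t^d$ choices of $S$, and $k_t\le\Lambda^{18}<Z$. Hence one choice of committees works for all sets of size $d$, and so for all smaller sets. Lemma 2, with $d'=d$ and the induction hypothesis, completes the step. □

The identity in Lemma 1 is a form of the missing-pattern device of Grolmusz (1994). Podolskii and Sherstov (2020) use random patterns in a related way. Assigning each monomial to a player who sees it is standard in multiparty communication (Babai, Gál, Kimmel & Lokam, 2003), and overlapping committees go back to Bracha (1987). We have not seen Theorem 4 elsewhere.

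## 3 Nearly uncorrelated functions in $H[s]$

### 3.1 Preliminaries

Threshold functions will take the values $\pm1$. The *correlation* of $f$ and $g$ under a distribution $\mu$ is $\langle f,g\rangle=\mathrm E_\mu[fg]$.

Fix integers $b\ge40$ and $J\ge D\ge1$. Let $\mathbb F$ be the field with $q=2^b$ elements, and let $\mathrm{Tr}$ be its trace to $\{0,1\}$.

**Definition 3** *A* key *is a polynomial $z\in\mathbb F[X_1,\dots,X_J]$ of degree at most 15 in each variable. For $u\in\mathbb F^J$ and $\alpha\in\{0,\dots,15\}^J$, let $z_\alpha(u)$ be the coefficient of $\prod_i(X_i-u_i)^{\alpha_i}$ in the expansion of $z$ about $u$. Let $I$ be the set of those $\alpha$ with at most $J/16$ non-zero entries. For $\lambda\in\mathbb F^I$ define*
$$y_\alpha=(-1)^{\mathrm{Tr}(\lambda_\alpha z_\alpha(u))},\qquad \chi_z(u,\lambda)=\prod_{\alpha\in I}y_\alpha .\tag{1}$$

There are $M=q^{16^J}$ keys.

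**Lemma 5** *If $z\ne z'$ and $(u,\lambda)$ is uniform, then $0\le\mathrm E[\chi_z\chi_{z'}]\le q^{-J/32}$.*

**Proof.** Let $g=z-z'$. Averaging over $\lambda$ shows that the expectation equals the probability that $g_\alpha(u)=0$ for all $\alpha\in I$.

Put $g^{(0)}=g$. For $i=1,\dots,J$, expand $g^{(i-1)}$ in powers of $X_i-u_i$. Let $\alpha_i$ be the least exponent whose coefficient is non-zero, and let $g^{(i)}\in\mathbb F[X_{i+1},\dots,X_J]$ be that coefficient. Then $g_\alpha(u)=g^{(J)}\ne0$. So the event in question forces more than $J/16$ of the $\alpha_i$ to be positive.

Now $\alpha_i>0$ only if $X_i-u_i$ divides $g^{(i-1)}$. Given $u_1,\dots,u_{i-1}$, this holds for at most 15 values of $u_i$. A union bound over sets of positions bounds the probability by
$$2^J(16/q)^{J/16}=(2^{20}/q)^{J/16}\le q^{-J/32}.\qquad□$$

**Definition 4** *Let $A\subseteq\{1,\dots,J\}$ have $D$ elements, and let $v\in\mathbb F^A$. Write*
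$$z=\sum_{\beta\in\{0,\dots,15\}^A}z^\beta\prod_{i\in A}(X_i-v_i)^{\beta_i},$$
*where each $z^\beta$ is a polynomial in the variables outside $A$. The* summary *of $z$ at $(A,v)$ is the list of those $z^\beta$ for which $\beta$ has at most $D/2$ non-zero entries. We say that $A$* sees *$\alpha$ if $\alpha$ has at most $D/2$ non-zero entries in $A$.*

Summaries have two properties that we will use.

First, a summary is much shorter than a key. It contains at most $2^D16^{D/2}$ polynomials, each with $16^{J-D}$ coefficients. So the number of possible summaries at $(A,v)$ is at most
$$q^{16^J/2^D}=M^{1/2^D}.\tag{2}$$

Second, suppose that $u$ agrees with $v$ on $A$, and that $A$ sees $\alpha$. Then $z_\alpha(u)$ is determined by $u$ and the summary. It is a coefficient in the expansion of $z^{\alpha|_A}$ about the remaining coordinates of $u$.

**Lemma 6** *Let $k=2^{D-1}$. There are $D$-element sets $A_1,\dots,A_k$ such that each $\alpha\in I$ is seen by all but at most $J$ of them.*

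**Proof.** Choose the sets independently and uniformly. A fixed $\alpha\in I$ is not seen by a given set with probability at most $2^D16^{-D/2}=2^{-D}$. The probability that this happens for $J+1$ of the sets is at most $(k2^{-D})^{J+1}=2^{-J-1}$. Only the support of $\alpha$ matters, and there are at most $2^J$ supports. □

### 3.2 The embedding

We make no attempt to optimize constants.

**Definition 5** *Let $c=10^{-6}$. A triple of integers $(n,s,r)$ is* admissible *if $r\ge\lg\lg n$ and $r^{1/c}\le s\le\lg n$. For such a triple we put*
$$\tau=(\lg n)^{-c\lg s/\lg r}.$$

**Theorem 7** *Let $n$ be sufficiently large and let $(n,s,r)$ be admissible. There are a distribution $\mu$ on $\{0,1\}^n$ and $n^{2r}$ functions in $H[s]$ whose pairwise correlations under $\mu$ are at most $\tau^2/2$ in absolute value. The same statement holds with $\mu$ a centered Gaussian distribution on $\mathbb R^n$.*

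**Proof.** *Parameters.* Let $\ell=\lg\lg n$, and put
$$L=r^2,\qquad W=r^{36},\qquad D=\lceil648\lg r\rceil+1,\qquad k=2^{D-1},$$
$$b=\Big\lfloor\frac{\lg s}{1300\lg r}\Big\rfloor,\qquad J=\Big\lfloor\frac{\ell+D-1-\lg b}{4}\Big\rfloor .$$
Admissibility gives $40\le b\le\ell\le r$ and $D\le650\lg r\le\ell/1000$. Since $D-1-\lg b\ge4$, we also have $D\le\ell/4\le J\le\ell$. From $\lg M=b\,16^J$ we obtain
$$2^{D-5}\lg n\le\lg M\le2^{D-1}\lg n .\tag{3}$$
Thus $M\ge n^{3r}$, while by (2) there are at most $\sqrt n$ possible summaries at each $(A,v)$.

Let $\epsilon=2^{-b\ell/128}$. Then $q^{-J/32}\le\epsilon$ and $2^{-L}\le\epsilon$. Since $\lg s/\lg r\le2600b$, we have $\tau^2\ge2^{-0.0052\,b\ell}$. So for large $n$,
$$5\epsilon<\tau^2/2.\tag{4}$$

*The random polynomial.* Take the sets $A_1,\dots,A_k$ of Lemma 6. Form a system whose variables are indexed by $I$, with $y_\alpha$ hidden from observer $j$ when $A_j$ does not see $\alpha$. Each variable is hidden from at most $J\le L$ observers. Also $k\ge L^{324}$ and $W=L^{18}$. So Theorem 4 supplies a random list of terms, with sum $p$.

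Assign each term to the first observer to which it is visible. This writes $p=p_1+\dots+p_k$, where $p_j$ is integer-valued, $|p_j|\le2^W$, and $p_j$ depends only on variables seen by $A_j$.

*The features.* Let $\omega=(u,\lambda,p_1,\dots,p_k)$, where $(u,\lambda)$ is uniform and independent of the list. Suppose that $u$ agrees with $v$ on $A_j$. By the second property of summaries, the value of $p_j$ at the bits (1) depends on $z$ only through its summary $\zeta$ at $(A_j,v)$. Call this value $p_j(\omega,\zeta)$.

We introduce one Boolean feature for each tuple $(j,v,\zeta,i)$. Here $1\le j\le k$, $v\in\mathbb F^{A_j}$, $\zeta$ is a possible summary at $(A_j,v)$, and $0\le i\le W+1$. Its value is
$$x_{j,v,\zeta,i}(\omega)=\begin{cases}\text{binary digit }i\text{ of }\;2^W+p_j(\omega,\zeta)&\text{if }u|_{A_j}=v,\\0&\text{otherwise.}\end{cases}$$
The number of triples $(j,v,i)$ is $s_0=kq^D(W+2)$, and
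$$s_0+1\le2^{(b+2)D}\le2^{1300\,b\lg r}\le s .$$
There are therefore at most $s\sqrt n<n$ features. Pad with zeros to length $n$, and let $\mu$ be the distribution of $x(\omega)$. It does not depend on any key.

*The targets.* For a key $z$, let $\zeta_{j,v}$ be its summary at $(A_j,v)$, and define
$$G_z(x)=\sum_{j,v,i}2^i\,x_{j,v,\zeta_{j,v},i}\;-\;k2^W,\qquad f_z(x)=\operatorname{sign}\big(G_z(x)-\tfrac12\big).$$
This function has $s_0$ non-zero input weights, so $f_z\in H[s]$.

For each $j$, exactly one $v$ agrees with $u$. Hence $G_z(x(\omega))=p(y)$, with $y$ given by (1). By Theorem 4,
$$\Pr_\omega\big[\,G_z(x(\omega))\ne\chi_z(u,\lambda)\,\big]\le2^{-L}.\tag{5}$$
For $z\ne z'$, Lemma 5 and (5) give $|\langle f_z,f_{z'}\rangle|\le\epsilon+4\cdot2^{-L}\le5\epsilon$. With (4), this proves the Boolean case.

*The Gaussian case.* Draw independent copies $\omega_1,\dots,\omega_m$ of $\omega$, where $m=\lceil8\epsilon^{-2}\lg M\rceil$. By Hoeffding's inequality and Lemma 5, with probability at least $1-2/M^2$ we have
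$$\Big|\frac1m\sum_{a=1}^m\chi_z(\omega_a)\chi_{z'}(\omega_a)\Big|\le2\epsilon\quad\text{for all }z\ne z'.\tag{6}$$

Call a key *exact* if $G_z(x(\omega_a))=\chi_z(\omega_a)$ for every $a$. By (3), $\lg m\le4+\ell+D+b\ell/64\le L-3$. So by (5) each key is exact with probability at least $7/8$. By Markov's inequality, at least half the keys are exact with probability at least $3/4$. Fix a sample for which this and (6) both hold.

Let $\tilde x(\omega)$ be $x(\omega)$ with one padding coordinate set to 1. Moving the constant term of $G_z$ to that coordinate gives a vector $w_z$ with at most $s$ non-zero entries, such that $w_z\cdot\tilde x(\omega)=G_z(x(\omega))$. Let $\mu$ be the distribution of
$$\xi=m^{-1/2}\sum_{a=1}^m\gamma_a\,\tilde x(\omega_a),$$
where the $\gamma_a$ are independent standard normal variables.

For an exact key, $w_z\cdot\xi=m^{-1/2}\sum_a\gamma_a\chi_z(\omega_a)$ is standard normal. By (6), two such variables have covariance $\kappa$ with $|\kappa|\le2\epsilon$. Their signs have correlation $(2/\pi)\arcsin\kappa$, which is at most $2\epsilon$ in absolute value. There are at least $M/2\ge n^{2r}$ exact keys, so the functions $\operatorname{sign}(w_z\cdot\xi)$ are as required. □

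This Gaussian may be singular. Since the family is finite and (4) is strict, a small enough multiple of the identity can be added to its covariance.

The functions $\chi_z$ are a variant of a multiplicity code (Kopparty, Saraf & Yekhanin, 2014), made binary as in Alon, Goldreich, Håstad and Peralta (1992). Lemma 5 is in the style of the multiplicity bound of Dvir, Kopparty, Saraf and Sudan (2013). Using one feature for every possible value of a piece of a secret is a familiar device; see, for example, Vardi (2026). Ordinarily the selected values must then be combined by modular arithmetic. Theorem 4 is what allows a single threshold unit to combine them.

## 4 The complexity of learning

**Definition 6** *A* statistical query *is a function $\phi(x,y)$ with values in $[-1,1]$. An oracle with* tolerance *$\tau$, for a target $f$ and a distribution $\mu$, may answer it with any number within $\tau$ of $\mathrm E_\mu[\phi(x,f(x))]$. An* SQ algorithm *makes adaptive queries, possibly using random coins, and outputs an arbitrary $\pm1$-valued hypothesis. It* learns *$H[s]$ under $\mu$ if, for every target in $H[s]$ and every such oracle, the hypothesis has error at most $1/4$ with probability at least $1/2$.*

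The algorithm may know $\mu$, and its computation between queries is unlimited. The passage from small correlations to query bounds is standard (Blum et al., 1994; Szörényi, 2009). We include the short argument.

**Lemma 8** *Let $\mathcal F$ be a family of $\pm1$-valued functions with pairwise correlations at most $\tau^2/2$ in absolute value. If $|\psi|\le1$, then $|\langle\psi,f\rangle|\ge\tau$ for at most $2/\tau^2$ members $f$ of $\mathcal F$.*

**Proof.** Suppose there are $t$ such members. Let $F$ be their sum, each taken with the sign of its correlation with $\psi$. Then $t^2\tau^2\le\langle\psi,F\rangle^2\le\langle F,F\rangle\le t+t^2\tau^2/2$. □

**Theorem 9** *Let $n$ be sufficiently large, let $(n,s,r)$ be admissible, and let $\mu$ be either distribution of Theorem 7. For every SQ algorithm that makes at most $n^r$ queries, there are a target in $H[s]$ and an oracle with tolerance $\tau=(\lg n)^{-c\lg s/\lg r}$ for which the algorithm attains error at most $(1-\tau)/2$ with probability at most $1/n$.*

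**Proof.** Let $\mathcal F$ be the family of Theorem 7. Write each query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, so that $|\phi_1|\le1$. The oracle for $f$ answers $\mathrm E[\phi_0]$ if $|\langle\phi_1,f\rangle|<\tau$, and gives the exact value otherwise.

Fix the coins, and consider the run in which every query is answered by $\mathrm E[\phi_0]$. This run does not depend on the target. It determines at most $n^r$ functions $\phi_1$ and one hypothesis. By Lemma 8, all but $2(n^r+1)/\tau^2$ members of $\mathcal F$ have correlation below $\tau$ in absolute value with each of these functions. For any such member the actual run is the one just described, and the hypothesis has error above $(1-\tau)/2$.

Averaging over the coins, some target has success probability at most $2(n^r+1)/(\tau^2n^{2r})$. This is at most $1/n$ for large $n$, because $\lg(1/\tau)\le(\lg\lg n)^2$. □

**Corollary 10** *For every $C\ge0$ there is a $\delta>0$ with the following property. For all large $s$ and $n=2^{2^{\lceil s^\delta\rceil}}$, there is a distribution on $\{0,1\}^n$ under which every SQ algorithm that learns $H[s]$ either*

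1. *makes more than $n^{s^\delta}$ queries, or*
2. *requires tolerance below $2^{-s^\delta}(\lg n)^{-C}$.*

*There is also a Gaussian distribution with this property.*

**Proof.** Let $\delta=c/(2C+2)$ and $r=\lceil s^\delta\rceil=\lg\lg n$. For large $s$ we have $r\le s^{2\delta}$ and $s\le2^r=\lg n$. Hence $c\lg s/\lg r\ge C+1$, and $(n,s,r)$ is admissible. Moreover $\tau\le(\lg n)^{-C-1}\le2^{-s^\delta}(\lg n)^{-C}$. Now apply Theorem 9. □

For Boolean features, both alternatives are best possible up to the power of $s$.

- The VC bound of Van Horn and Martinez gives $H[s]$ a constant-accuracy cover of size $n^{O(s)}$ under any known distribution (Haussler, 1995). Testing each member of the cover needs only constant tolerance.
- Every function in $H[s]$ has integer weights of size $2^{O(s\log s)}$ on the Boolean cube (Muroga, Toda & Takasu, 1961). So under every distribution some feature or constant has correlation at least $2^{-O(s\log s)}$ with it in absolute value. Boosting (Aslam & Decatur, 1998) then learns with $n2^{O(s\log s)}$ queries of tolerance $2^{-O(s\log s)}$.

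Klivans and Servedio obtain their compromise by running Winnow on an enlarged set of features. Beigel (1994) and Servedio, Tan and Thaler (2012) limit this method when the new features are low-degree monomials. For $H[s]$ we obtain a limit for every choice of new features, even one tailored to the distribution.

**Corollary 11** *Let $n$, $s$, $r$ and $\mu$ be as in Theorem 9, and let $\psi_1,\psi_2,\dots$ be at most $n^r$ functions with values in $[-1,1]$. There is an $f\in H[s]$ such that any weights $a_i$ with $f(x)\sum_ia_i\psi_i(x)\ge1$ for $\mu$-almost all $x$ satisfy $\sum_i|a_i|\ge1/\tau$.*

**Proof.** Since $2n^r/\tau^2<n^{2r}$, Lemma 8 gives an $f$ with $|\langle\psi_i,f\rangle|<\tau$ for all $i$. Taking expectations in the hypothesis gives $1\le\tau\sum_i|a_i|$. □

The results have four limits. The exponent $\delta$ is very small. The exponential form of the bound concerns $n$ doubly exponential in $s^\delta$; for $s=\lfloor\lg n\rfloor$ and polynomially many queries, Theorem 9 gives tolerance $s^{-\Omega(\lg s/\lg\lg s)}$. The construction relies on cancellation in a weighted sum, so it gives no bound for decision lists. Finally, the targets are built from parities, and we claim no bound for methods outside the SQ model, such as Gaussian elimination.
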